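\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Bertrand Menu Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which constraints on pay are compatible with Bertrand's prediction? We study identical firms with constant returns whose wages must be monotone in workers' characteristics and must also obey a closed, convex, unit-free rule, such as linear, concave or convex pay. Every such rule permits paying workers their productivity. We show that all core allocations are competitive in every market if and only if the rule adds nothing to monotonicity. Under any other rule in the class, duopolists can earn positive profit even when productivity is uniformly distributed. Over markets with $n$ firms and $n+1$ characteristics, the supremum share of output kept as profit is exactly $ne^{1-n}$, whichever such rule is imposed. These allocations are pure equilibria when only accepted wages are regulated. When offers are regulated, every pure equilibrium is competitive.
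\end{abstract}

\section{Introduction}

Two identical employers bidding for a worker will pay her what she produces. Employers, however, seldom set one wage at a time. Equal pay laws, union agreements and internal pay formulas tie each wage to the others, so that a raise for one worker can force raises for many. \citet{KP} show that the most basic tie of this kind does no harm. If each firm's wages must rise with productivity, which is how \citet{CP} characterize equal pay laws, then almost every worker is hired at her productivity. This holds in the core of a cooperative game, and it holds in the pure equilibria of an offer game whether the constraint applies to offered or to accepted wages. The authors read their theorem as evidence that Bertrand's prediction survives constraints on pricing across products more broadly.

In this paper, we ask exactly which constraints it survives. Monotonicity says that one relation among workers, ``is at least as good as,'' must be reproduced in their wages. Other notions of fair pay say the same of other relations. One may require that equal steps in productivity earn equal steps in pay, which amounts to a base wage plus a piece rate. One may require that a worker who is as good as the average of two colleagues earn at least their average wage, which makes pay concave. We consider every relation that is closed, convex and independent of the origin and unit of measurement, and we impose it on top of monotonicity. Each of these rules lets a firm pay everyone her productivity, and each lets it copy a rival's wages and add a cent. They therefore appear to leave Bertrand's argument intact.

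Our main result is that none of them does, unless it is redundant. The core consists of the Bertrand allocations in every market if and only if the rule is already implied by monotonicity. This is true for each number of firms and each number of worker characteristics. For duopoly, one market detects every failure: the one in which productivity is the only characteristic and is uniform on $[2,4]$. Within our class of rules, the theorem of \citet{KP} on the core thus has no extension to any stricter constraint.

To see what goes wrong, take that market and require linear pay. Let one firm hire the workers with productivity $v\ge3$ at a flat wage of $3$, and let the other hire the rest at the wage $2v-3$. Almost everyone is underpaid. Yet a line that profitably attracts workers at both ends must overpay those in the middle, who then have to be turned away, and no such line earns more than each firm already does. Under monotonicity alone, a firm could bend its schedule and keep both groups.

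The failure can be large, and its worst case does not depend on how mild the rule is. Under any non-redundant rule, for any distribution of productivity and a suitable distribution of $n$ further characteristics, $n$ firms can keep a share of output arbitrarily close to $ne^{1-n}$. In other such markets, a share close to $e^{-n}$ is lost to unemployment. Neither bound can be exceeded. For duopoly they are about 74 and 14 percent. The worst-case profit share therefore takes just two values across all our rules, $0$ and $ne^{1-n}$.

It matters where the rule is enforced. If it is checked against payrolls, the pure equilibrium allocations are exactly the core allocations. If it is checked against offers, they are exactly the Bertrand allocations, under all our rules and many others. Among our rules, monotonicity is the only one for which the two forms of enforcement always agree.

That cross-price restrictions can soften competition is known from most-favored-customer clauses \citep{Cooper}. Closer to our setting, \citet{GKP} show that ``equal pay for similar work'' leads identical firms to segregate and can leave them positive profit in the core. Their law bars a firm that employs both groups from paying productivity, whereas our rules never exclude the competitive schedule. Our question resembles that of \citet{KSY}, who characterize the constraints on \emph{hiring} that preserve the substitutes condition. The constant $ne^{1-n}$ and the equal-revenue calculation behind it are due to \citet[Theorem 5]{FLN}, who study coarse correlated equilibria of first-price auctions. What is new here is that every non-redundant pay rule approaches this bound in the core, with no randomization by firms.

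Section~\ref{s:model} gives the model and the results, Section~\ref{s:proof} proves them, and Section~\ref{s:disc} discusses their scope. Two arguments are deferred to the Appendix.

\section{Model and Results}\label{s:model}

A \emph{market} has $n\ge2$ identical firms and a non-atomic probability space $(\Omega,\mu)$ of workers. Each worker has an observable vector of characteristics $x\in\R^d$, which is a measurable function on $\Omega$. The first characteristic, $v:=x_1$, is her productivity. Any others, such as tenure or credentials, do not affect output. Productivity is non-negative and bounded, and potential output $Y:=\int v\,d\mu$ is positive.

A \emph{schedule} is a Borel function $W:\R^d\to\R$. We also write $W$ for the wage $W(x)$ that it assigns to a worker. A \emph{law} is a set of schedules, which are called \emph{lawful}. A law is \emph{admissible} if $\lambda v$ is lawful for every $\lambda\in[0,1]$, and $W+c$ is lawful whenever $W$ is lawful and $c>0$.

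An \emph{allocation} gives each firm $i$ a measurable workforce $S_i$ and a lawful schedule $W_i$ that is non-negative on $S_i$. Workforces are disjoint. A worker's wage $w$ equals $W_i$ on $S_i$ and zero if she is unemployed, and firm $i$ earns
\[
\pi_i:=\int_{S_i}(v-w)\,d\mu .
\]
A firm thus complies if the wages it pays agree with some lawful schedule. We identify allocations whose workforces and wages agree almost everywhere. A \emph{Bertrand allocation} has $w=v$ almost everywhere, so that profits are zero and almost all productive workers are employed.

Firm $i$ \emph{blocks} an allocation if there are a lawful $W$ and a measurable set $S$ such that $W\ge w$ on $S$, strictly so for workers employed by other firms, and $\int_S(v-W)\,d\mu>\pi_i$. A \emph{core allocation} is one that no firm blocks. This is the notion used by \citet{KP}: firms may hire, fire and poach, but may not cut the wage of a worker they keep.

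We now describe the laws to be classified. A \emph{principle} is a non-empty, closed, convex set $R\subseteq\R^k$, for some $k$, that is \emph{unit-free}:
\[
r\in R,\ \lambda\ge0,\ c\in\R\quad\Longrightarrow\quad \lambda r+c\one\in R .
\]
For instance, any system of inequalities $\sum_a\alpha_ar_a\ge0$, each with $\sum_a\alpha_a=0$, defines a principle. The associated law $\LL_R$ consists of the schedules $W$ that are non-decreasing in each characteristic and satisfy, for all $x^1,\dots,x^k\in\R^d$,
\[
(x^1_j,\dots,x^k_j)\in R\ \text{ for every } j\quad\Longrightarrow\quad\big(W(x^1),\dots,W(x^k)\big)\in R .
\]
In words, if $k$ workers stand in relation $R$ in every characteristic, then so must their wages. Four examples are the following.
\begin{center}
\begin{tabular}{ll}
Principle & Lawful schedules\\ \hline
$r_1\le r_2$ & non-decreasing\\
$2r_3=r_1+r_2$ & non-decreasing and affine\\
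$2r_3\ge r_1+r_2$ & non-decreasing and concave\\
$2r_3\le r_1+r_2$ & non-decreasing and convex
\end{tabular}
\end{center}
A principle is a convex cone containing the constant vectors. Hence $\LL_R$ contains every non-decreasing affine schedule and is admissible.

Call $R$ \emph{ordinal} if it is defined by a (possibly empty) list of comparisons $r_a\le r_b$. In that case every non-decreasing schedule is lawful. Lemma~\ref{l:shape} below implies the converse, so the ordinal principles are exactly those that add nothing to monotonicity. Our main result is the following.

\begin{theorem}\label{t:main}
Fix a principle $R$, $n\ge2$ and $d\ge1$. Under $\LL_R$, the core equals the set of Bertrand allocations in every market with $n$ firms and $d$ characteristics if and only if $R$ is ordinal.

Moreover, if $R$ is not ordinal, then the market with $n=2$, $d=1$ and $v$ uniform on $[2,4]$ has a core allocation in which the firms keep one sixth of output.
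\end{theorem}

The next result measures the failure. The \emph{profit share} of an allocation is $\sum_i\pi_i/Y$. Its \emph{output loss} is the total productivity of the unemployed, divided by $Y$.

\begin{theorem}\label{t:size}
Fix $n\ge2$.
\begin{enumerate}
\item[(i)] Under any admissible law, every core allocation has profit share at most $ne^{1-n}$ and output loss at most $e^{-n}$.
\item[(ii)] Let $R$ be any principle that is not ordinal, and fix any distribution of productivity allowed by the model. Over markets with that distribution and $d=n+1$, and over their core allocations under $\LL_R$, the supremum of the profit share is $ne^{1-n}$ and the supremum of the output loss is $e^{-n}$.
\end{enumerate}
\end{theorem}

The markets in part (ii) are built for the purpose. For linear or convex pay, however, positive duopoly profit arises in a large and standard class of populations.

\begin{proposition}\label{p:logconcave}
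Let $n=2$, and consider an admissible law that contains all non-decreasing affine schedules and contains only convex schedules. Suppose that $x$ has a compactly supported log-concave density on $\R^d$ and that the lowest productivity $\underline v$ is positive. Let $\bar v$ be mean productivity and $\beta:=\min\{1,\underline v/(\bar v-\underline v)\}$. Then there is a core allocation with wages $w=v-\beta|v-\bar v|$.
\end{proposition}

Finally, consider two non-cooperative games. In both, the firms simultaneously make measurable, non-negative wage offers to measurable sets of workers. Each worker then accepts one offer or none, and her payoff is her wage. In the \emph{posting game}, a firm's offers must agree with a lawful schedule. In the \emph{payroll game}, offers are unrestricted, but a firm receives $-1$ in place of its profit unless its accepted offers agree with a lawful schedule. An \emph{equilibrium} is a pure-strategy subgame perfect equilibrium in which workers' choices are measurable.

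\begin{theorem}\label{t:games}
Under any admissible law, the equilibrium allocations of the payroll game are the core allocations, and the equilibrium allocations of the posting game are the Bertrand allocations.
\end{theorem}

\section{Proof}\label{s:proof}

The proof has five steps. Step 1 treats ordinal principles. Step 2 contains the main idea: any other principle forces all lawful schedules to bend in the same direction. Steps 3 and 4 use this fact to construct profitable core allocations, and Step 5 turns to the two games.

\subsection*{Step 1: The Core under Ordinal Principles}

Fix an allocation. A worker is \emph{underpaid} if her \emph{margin} $m:=v-w$ is positive. A schedule $W$ \emph{reaches} her if $w\le W<v$, that is, if it matches her wage and leaves a profit. The profit from all the workers it reaches is
\[
\Pi(W):=\int (v-W)\,1\{w\le W<v\}\,d\mu .
\]

\begin{lemma}\label{l:core}
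Under an admissible law, an allocation is in the core if and only if $\Pi(W)\le\pi_i$ for every lawful $W$ and every $i$. In a core allocation, $w\le v$ almost everywhere, $W_i$ reaches almost no one outside $S_i$, and all firms earn the same profit.
\end{lemma}

\begin{proof}
A block that uses $W$ earns at most $\Pi(W)$. Conversely, any firm can hire the workers reached by $W$ at the wages $W+\varepsilon$ and earn at least $\Pi(W)-\varepsilon$. This proves the first claim. In a core allocation, therefore,
\[
\int_{S_i}m\,d\mu=\pi_i\ \ge\ \Pi(W_i)=\int_{S_i}m^+d\mu+\int_{\Omega\setminus S_i}(v-W_i)\,1\{w\le W_i<v\}\,d\mu .
\]
So $m\ge0$ almost everywhere on $S_i$, the last integral is zero, and $\pi_i=\Pi(W_i)\le\pi_j$ for all $i,j$.
\end{proof}

At a Bertrand allocation $\Pi$ vanishes identically, so Bertrand allocations are in the core under every admissible law. They are the whole core if a firm may always add a ceiling or a floor to its schedule.

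\begin{proposition}\label{p:ordinal}
Suppose that a law is admissible, and that $\min\{W,\lambda v\}$ and $\max\{W,\lambda v\}$ are lawful whenever $W$ is lawful and $\lambda\in(0,1)$. Then every core allocation is a Bertrand allocation.
\end{proposition}

\begin{proof}
Fix a core allocation. Let $B_i$ be the set of underpaid workers outside $S_i$ for whom $W_i\ge v$, and consider $W:=\min\{W_i,(1-\varepsilon)v\}$. Among workers with $m\ge\varepsilon v$, it leaves the wages of those in $S_i$ unchanged and reaches those in $B_i$. By Lemma~\ref{l:core},
\[
0\ \ge\ \frac{\Pi(W)-\pi_i}{\varepsilon}\ \ge\ \int_{B_i\cap\{m\ge\varepsilon v\}}v\,d\mu-\int_{\{0<m<\varepsilon v\}}v\,d\mu .
\]
As $\varepsilon\to0$ the right side tends to $\int_{B_i}v\,d\mu$, so $B_i$ is null. Since $W_i$ also reaches almost no one outside $S_i$, we have $W_i<w$ for almost every underpaid worker outside $S_i$.

Next we use a floor, in the manner of \citet[Lemma 2]{FLN}. Let $\lambda_0$ be the essential infimum of $w/v$ on $\{v>0\}$, and suppose that $\lambda_0<1$. Choose $\lambda$ with $\lambda_0<\lambda<(1+\lambda_0)/2$. The set $E:=\{v>0,\ w\le\lambda v\}$ has positive measure, and some firm $i$ has $\int_{E\cap S_i}v\,d\mu\le\int_{E\setminus S_i}v\,d\mu$. The schedule $W:=\max\{W_i,\lambda v\}$ equals $\lambda v$ almost everywhere on $E$, by the previous paragraph, and equals $w$ on $S_i\setminus E$. Hence
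\[
\Pi(W)-\pi_i\ \ge\ (1-\lambda)\int_{E\setminus S_i}v\,d\mu-(\lambda-\lambda_0)\int_{E\cap S_i}v\,d\mu\ >\ 0,
\]
a contradiction. Thus $w=v$ almost everywhere.
\end{proof}

Minima and maxima of non-decreasing schedules are non-decreasing, so this proves the ``if'' part of Theorem~\ref{t:main}. The case $n=2$, $d=1$, with a density bounded above and away from zero, is Proposition 1 of \citet{KP}.

\subsection*{Step 2: The Shape of Lawful Schedules}

Let $\Phi$ be the set of non-decreasing $\varphi:\R\to\R$ such that $(\varphi(r_1),\dots,\varphi(r_k))\in R$ for all $r\in R$. This is the law $\LL_R$ for $d=1$.

\begin{lemma}\label{l:shape}
If the principle $R$ is not ordinal, then every member of $\Phi$ is convex or every member of $\Phi$ is concave.
\end{lemma}

The reason is that $\Phi$ is closed under composition. If slight bends were available in both directions, they could be compounded into a step, and steps generate all monotone schedules.

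\begin{proof}
Say that a function $\psi$ on an open interval $J$ \emph{preserves} $R$ if $(\psi(r_1),\dots,\psi(r_k))\in R$ for all $r\in R\cap J^k$. Non-decreasing affine maps preserve $R$, and the property passes to compositions, sums and pointwise limits. Suppose that $\Phi$ has a member that is not convex and a member that is not concave. We show that $R$ is ordinal.

\emph{(a) Smoothing.} Since $R$ is closed and convex, convolving $\varphi\in\Phi$ with a smooth, compactly supported probability density gives a smooth member of $\Phi$. As the support shrinks to zero, these functions converge to $\varphi$ at its continuity points. If all of them were convex, then $\varphi$ would satisfy the convexity inequality on a dense set. Being monotone, it would then have no jumps and be convex. The same holds for concavity. So $\Phi$ contains a smooth function with $\varphi''<0$ somewhere and a smooth function with $\varphi''>0$ somewhere. Adding the identity, we may assume that both have $\varphi'>0$ everywhere.

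\emph{(b) For every $c\in\R$, the map $M_c(t):=t/(1-ct)$ preserves $R$ on $\{t:ct<1\}$.} This is clear for $c=0$. For $c\neq0$, part (a) lets us choose $\varphi$, $t_0$ and $\lambda>0$ so that
\begin{equation}\label{e:norm}
g(t):=\frac{\varphi(t_0+\lambda t)-\varphi(t_0)}{\lambda\varphi'(t_0)}
\end{equation}
satisfies $g(t)=t+ct^2+O(t^3)$ near zero. Then $g\in\Phi$ and $1/g(t)=1/t-c+O(t)$. Fix $t\ne0$ with $ct<1$, take $N$ large, and put $u_j:=1/g^j(t/N)$, where $g^j$ is the $j$th iterate. Then $u_0=N/t$ and $u_{j+1}=u_j-c+O(1/|u_j|)$. For $0\le j\le N$, the number $|N/t-jc|$ is at least $N\min\{1,1-ct\}/|t|$. By induction, each error term is therefore $O(1/N)$, and $u_N=N(1-ct)/t+O(1)$. Thus $Ng^N(t/N)\to M_c(t)$, which also holds at $t=0$. The claim follows.

\emph{(c) The sign function preserves $R$.} Take a smooth, non-affine $\varphi\in\Phi$ with $\varphi'>0$. The function $(\varphi')^{-1/2}$ is positive and non-constant on all of $\R$, so it is not concave.\footnote{This observation is borrowed from the theory of matrix monotone functions; see \citet{Donoghue}. The number $-6\kappa$ below is the Schwarzian derivative of $\varphi$ at $t_0$.} Choose $t_0$ at which its second derivative is positive. Define $g$ by \eqref{e:norm} with $\lambda=1$, and write $g(t)=t+at^2+bt^3+O(t^4)$. Because
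\[
g'(t)^{-1/2}=1-at+\tfrac32(a^2-b)t^2+O(t^3),
\]
we have $\kappa:=a^2-b>0$. By (b), the function
\[
h(t):=M_{-a}(g(t))=t-\kappa t^3+O(t^4)
\]
preserves $R$ on an interval $J=(-\tau,\tau)$. If $\tau$ is small, then $0<h(t)/t<1$ for all non-zero $t\in J$. So $h$ maps $J$ into itself, and its iterates keep their sign and tend to zero. Since $h(t)^{-2}=t^{-2}+2\kappa+O(t)$, we obtain $h^N(t)^{-2}/N\to2\kappa$ for $t\neq0$. Therefore
\[
\sqrt{2\kappa N}\,h^N(t)\longrightarrow\operatorname{sign}(t)\qquad\text{for all } t\in J .
\]
The sign function thus preserves $R$ on $J$ and, by rescaling, on $\R$.

\emph{(d) $R$ is ordinal.} Let $\mathcal U$ be the family of subsets of $\{1,\dots,k\}$ whose indicator vectors lie in $R$. It contains the empty set and the whole set. By (c), it contains $\{a:r_a>c\}$ whenever $r\in R$ and $c$ is not a coordinate of $r$. Applying this to a sum of two indicators, with $c=1/2$ and $c=3/2$, shows that $\mathcal U$ is closed under unions and intersections.

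Let $s\in\R^k$ satisfy every comparison $r_a\le r_b$ that holds throughout $R$, and let $U=\{a:s_a>c\}$ for some $c$. For $a\in U$ and $b\notin U$, some $r\in R$ has $r_a>r_b$, so some $U_{ab}\in\mathcal U$ contains $a$ but not $b$. Then $U=\bigcup_{a\in U}\bigcap_{b\notin U}U_{ab}\in\mathcal U$. As $s$ is a constant vector plus a non-negative combination of indicators of such sets, $s\in R$. Hence $R$ is defined by those comparisons.
\end{proof}

If $W\in\LL_R$, $p\in\R^d$ and $e\in\R^d_+$, then $t\mapsto W(p+te)$ belongs to $\Phi$, because $p_j\one+e_jr\in R$ for every $r\in R$ and every $j$. A non-ordinal principle therefore falls into at least one of two cases. In the \emph{convex case}, every lawful schedule is convex along all non-negative directions. In the \emph{concave case}, every lawful schedule is concave along them.

\subsection*{Step 3: Positive Profit with One Characteristic}

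Let $R$ be non-ordinal, $n=2$, $d=1$, and $v$ uniform on $[2,4]$. Put $z:=v-3$. Firm 1 hires the workers with $z<0$ and firm 2 hires the rest, at the following lawful schedules.
\begin{center}
\begin{tabular}{lccc}
 & $W_1$ & $W_2$ & margin $m$\\ \hline
concave case & $2$ & $2v-4$ & $1-|z|$\\
convex case & $2v-3$ & $3$ & $|z|$
\end{tabular}
\end{center}
Each firm earns $1/4$ and $Y=3$, so the profit share is $1/6$. Given a lawful $W$, regard $\delta:=v-W$ as a function of $z$. A worker is reached exactly when $0<\delta\le m$. Since the density is $1/2$, Lemma~\ref{l:core} reduces our task to showing that
\begin{equation}\label{e:half}
\int_{-1}^1\delta^+\,1\{\delta\le m\}\,dz\ \le\ \tfrac12 .
\end{equation}

In the concave case, $\delta$ is convex and $m$ is concave, so $\{z\in[-1,1]:\delta\le m\}$ is empty or a closed interval. If it lies on one side of zero, \eqref{e:half} is immediate. Otherwise write it as $[-l,r]$ and let $s:=l+r$. The convex function $\delta^+$ is at most $1-l$ and $1-r$ at the two endpoints, so its integral over the interval is at most $s(2-s)/2\le1/2$.

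In the convex case, \eqref{e:half} is the following lemma with $Q=1$.

\begin{lemma}\label{l:V}
If $\delta$ is continuous and concave on $[-Q,Q]$, then $\int_{-Q}^Q\delta^+\,1\{\delta\le|z|\}\,dz\le Q^2/2$.
\end{lemma}

\begin{proof}
Let $q\le Q$ be the largest number such that $\delta\ge0$ on $[-q,q]$, with $q=0$ if there is none. By concavity, $\delta$ cannot be positive both somewhere below $-q$ and somewhere above $q$. So $\{|z|>q\}$ contributes at most $(Q^2-q^2)/2$.

It remains to bound the contribution of $[-q,q]$ by $q^2/2$. This is immediate unless the integrand is positive somewhere on each side of zero. In that event $\delta(0)>0$, and there are points $-l<0<r$ of $[-q,q]$, nearest to zero on each side, at which $\delta(z)=|z|$. The integrand vanishes on $(-l,r)$. On the rest of $[-q,q]$ we have $0\le\delta\le\chi$, where $\chi$ is the affine function through $(-l,l)$ and $(r,r)$. With $s:=l+r$, we have $\chi(0)=2lr/s\le s/2$ and $\int_{-l}^r\chi=s^2/2$. The contribution is thus at most $2q\chi(0)-s^2/2\le qs-s^2/2\le q^2/2$.
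\end{proof}

This proves the second assertion of Theorem~\ref{t:main}. The Appendix constructs a profitable core allocation with $d=1$ for every $n$. Setting any further characteristics to zero extends that construction to every $d$, and completes the proof of the theorem.

\subsection*{Step 4: The Worst Case}

\begin{proof}[Proof of Theorem~\ref{t:size}(i)]
The bound on profit follows the calculation of \citet[Theorem 5]{FLN}. Let each firm earn $qY$, and let $U$ be the output loss. Let $\nu$ be the probability measure $v\,d\mu/Y$ and put $\rho:=m/v$. For $s\in(0,1]$, Lemma~\ref{l:core} applied to $(1-s)v$ gives $s\,\nu(\rho\ge s)\le q$. In particular $U\le q$, and we may assume that $q>0$. Then
\[
nq+U=\int\rho\,d\nu\le\int_0^1\min\{1,q/s\}\,ds=q\big(1+\ln(1/q)\big).
\]
Hence $q\le e^{1-n}$. Also $U\le\min\{q,\ q(1-n+\ln(1/q))\}$. Both terms equal $e^{-n}$ at $q=e^{-n}$. The first is smaller for lower $q$ and the second is smaller for higher $q$, so $U\le e^{-n}$.
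\end{proof}

Only proportional wages were used in that argument. To approach the bounds, we give each firm its own characteristic on which to base pay. We spread the workers out so that a schedule that reaches two firms' workers must be nearly proportional on most of those it reaches.

\begin{proof}[Proof of Theorem~\ref{t:size}(ii)]
Fix $q\in(0,1)$, a positive integer $K$, and $L\ge2$. Each worker draws four independent variables: her productivity $v$, from the given distribution; a \emph{group} $i$, uniform on $\{1,\dots,n\}$; a \emph{level} $\ell$, uniform on $\{1,\dots,K\}$; and a number $t\in[0,1-q]$ whose distribution function on that interval is $G(t)=q/(1-t)$. Note that $G$ has an atom of size $q$ at zero, that $\mathbb E(1-t)=q(1+\ln(1/q))$, and that
\begin{equation}\label{e:er}
(1-c)\,G(c)\le q\qquad\text{for all } c\in\R .
\end{equation}
We use two versions of this population.
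\begin{itemize}
\item For profit, take $q<e^{1-n}$ and put $p:=q(1+\ln(1/q))/n$.
\item For output loss, take $q<e^{-n}$, move the workers with $t=0$ to a new group $0$, and put $p:=q\ln(1/q)/n$.
\end{itemize}
In both versions $p>q$. Let $\eta:=1/(L-1)$, and choose $K$ and $L$ so that $q+3\eta+1/K\le p$.

Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$, and let $e_0:=0$. A worker's characteristics are $x=(v,vy)$, where
\[
y=\begin{cases}te_i+L^\ell(\one-e_i)&\text{in the convex case,}\\ te_i+(1-L^\ell)(\one-e_i)&\text{in the concave case.}\end{cases}
\]
Firm $i$ hires group $i$ at the lawful schedule $W_i(x)=x_{i+1}$, and group $0$ is unemployed. Every worker has wage $vt$, and every firm earns $pY$. As $q$ rises to its limit, the profit share $np$ of the first version tends to $ne^{1-n}$, and the output loss $q$ of the second tends to $e^{-n}$. It remains to show that these are core allocations.

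Fix a lawful $W$ and a productivity $v>0$, and let $D(y):=W(v,vy)/v$. The triple $(i,\ell,t)$ is reached if $t\le D(y)<1$. By Lemma~\ref{l:core}, it suffices to prove that
\begin{equation}\label{e:goal}
\mathbb E\big[(1-D(y))\,1\{t\le D(y)<1\}\big]\le p .
\end{equation}
If all reached triples belong to one group, the left side is at most $\max\{p,q\}=p$. Suppose, then, that at least two groups are reached. Call a reached triple \emph{regular} if a triple with the same $(i,t)$ and a higher level is also reached.

We claim that the values of $D$ at regular triples lie in an interval of length $3\eta$. Consider the convex case. For each $j\ge1$, some reached triple lies outside group $j$ and so has $y\ge Le_j$. By monotonicity, $D(Le_j)\le1$. Now let $(i,\ell,t)$ be regular, with $(i,\ell',t)$ reached and $\ell'>\ell$. At both triples $D\in[0,1]$, so convexity along $\one-e_i$ gives
\[
0\le D(y)-D(te_i)\le\frac{L^\ell}{L^{\ell'}-L^\ell}\le\eta .
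\]
In particular $D(te_i)\ge-\eta$. If $i\ge1$, convexity along $e_i$ then gives
\[
0\le D(te_i)-D(0)\le\frac{t}{L-t}\big(D(Le_i)-D(te_i)\big)\le\eta(1+\eta)\le2\eta,
\]
while if $i=0$, then $D(te_i)=D(0)$. So $D(y)\in[D(0),D(0)+3\eta]$. The only facts used about reached triples were that $t\in[0,1]$ and $D\in[0,1]$. In the concave case, the same argument therefore applies to the function $y'\mapsto1-D(\one-y')$, which is non-decreasing and convex along non-negative directions, at the points $y'=\one-y=(1-t)e_i+L^\ell(\one-e_i)$. This proves the claim.

Let the interval be $[c,c+3\eta]$. A regular triple has $t\le c+3\eta$ and yields at most $1-c$. By \eqref{e:er}, regular triples contribute at most $(1-c)^+G(c+3\eta)\le q+3\eta$ to \eqref{e:goal}. For each $(i,t)$, at most one reached level is not regular, so the other reached triples contribute at most $1/K$. The total is at most $p$.
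\end{proof}

\subsection*{Step 5: Core and Equilibrium Allocations}

\begin{proof}[Proof of Theorem~\ref{t:games}]
The part on the payroll game follows the reasoning of the equivalence results in \citet{GKP} and \citet{KP}. Consider an equilibrium of either game. No firm is penalized, since it could make no offers. Let $o_i\le w$ be a worker's best offer from the rivals of firm $i$, or zero if she has none. For lawful $W$, firm $i$ can offer $W+\varepsilon$ to the workers with $o_i\le W<v$, and all of them will accept. Therefore
\begin{equation}\label{e:dev}
\pi_i\ \ge\ \int(v-W)\,1\{o_i\le W<v\}\,d\mu\ \ge\ \Pi(W),
\end{equation}
and the allocation is in the core.

Conversely, given a core allocation, let every firm offer every worker her wage $w$. Workers choose as the allocation prescribes, and after a deviation they take a best offer, breaking ties by firm index. A deviator can hire a worker only at a wage of at least $w$. It thus receives $-1$, or at most $\Pi(W)\le\pi_i$ for some lawful $W$. This is an equilibrium of the payroll game. If $w=v$, the offers are lawful, so it is an equilibrium of the posting game too.

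Finally, take an equilibrium of the posting game. By Lemma~\ref{l:core}, all firms earn the same profit $\pi\ge0$. Let $P_i$ be the set of underpaid workers of firm $i$, and apply \eqref{e:dev} with $W=W_j$ for $j\ne i$. The workers in $S_j$ already contribute $\pi$, so almost no worker in $P_i$ has $o_i\le W_j<v$. But a worker in $P_i$ who held a rival offer would have $o_i=W_j\le w<v$ for her best rival bidder $j$. Hence $o_i=0$ almost everywhere on $P_i$. Taking $W=0$ in \eqref{e:dev} now gives $\pi\ge\int_{P_i}v\,d\mu=\pi+\int_{P_i}w\,d\mu$. So almost every underpaid worker in the market has wage zero, and
\[
\pi\ \ge\ \Pi(0)=\int(v-w)\,d\mu\ \ge\ n\pi .
\]
It follows that $\pi=0$ and $w=v$ almost everywhere.
\end{proof}

\section{Discussion}\label{s:disc}

A pay rule can permit competitive wages, and permit a firm to outbid a rival across the board, and still protect profit. Under monotonicity a firm can add a rival's workers while leaving most of its own pay unchanged. Every non-ordinal principle takes that ability away in some market. Several points delimit this conclusion.
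\begin{itemize}
\item What fails is uniqueness. Bertrand allocations remain in the core under every admissible law, and we do not claim that firms will select the profitable allocations.
\item The profitable equilibria that we construct for the payroll game rest on declined offers that the offering firm might be unable to honor lawfully. Theorem~\ref{t:games} shows that regulating offers removes all profitable pure equilibria. We do not study mixed equilibria.
\item Compliance means that paid wages extend to a lawful schedule on all of $\R^d$, and Lemma~\ref{l:shape} uses this global domain. A schedule may be negative at workers whom the firm does not hire. The uniform example of Step 3 does not need this freedom, but some of our other constructions use it.
\item We do not classify rules that are non-convex or that depend on the origin or unit of measurement. Proposition~\ref{p:ordinal} shows that some of the latter are harmless, including caps on pay ratios or pay gaps between specified types, provided that productivity itself satisfies the caps.
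\end{itemize}

\appendix
\section*{Appendix}

\subsection*{Completion of the Proof of Theorem~\ref{t:main}}

Let $R$ be non-ordinal, $d=1$ and $n\ge2$. We use finitely many worker types. Type $\tau$ has a productivity $v_\tau\in[1,2]$, a margin $m_\tau\in(0,1]$ and a weight $a_\tau$. Its wage is $v_\tau-m_\tau$ and its mass is proportional to $a_\tau/m_\tau$. Each type works for a single firm, and each firm's weights sum to one.

Measure profit in units in which each firm earns one. A lawful $W$, with $\delta:=v-W$, earns $a_\tau\delta(v_\tau)/m_\tau\le a_\tau$ from each type it reaches. By Lemma~\ref{l:core}, we need only show that a lawful schedule that reaches the types of two or more firms earns less than one. Below, $\varepsilon>0$ is small, and the constants in $O(\cdot)$ depend only on $n$.

\emph{Convex case.} Firm $i$ has two types of weight $1/2$, with productivities and margins
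\[
\big(1+i\varepsilon^{2n},\ \varepsilon^{2(n-i)}\big)\qquad\text{and}\qquad\big(1+i\varepsilon^{2n}+\varepsilon^{4n},\ \varepsilon^{2(n-i)+1}\big).
\]
The second has the higher productivity and the higher wage, so an increasing affine schedule pays both.

Let $W$ reach at least two firms, the lowest-numbered being $i$. Since $W$ is non-decreasing, $\delta\le\varepsilon^{2(n-i)}+O(\varepsilon^{2n})$ at every type of a later firm. Those types have margins of at least $\varepsilon^{2(n-i)-1}$, so together they yield $O(\varepsilon)$. Suppose that both types of firm $i$ are reached. We have $W\in[0,2]$ at all reached types, and one of them lies at least $\varepsilon^{2n}/2$ to the right of firm $i$'s types. By convexity, $W$ rises by only $O(\varepsilon^{2n})$ between firm $i$'s two types. At the first of them, therefore, $\delta\le\varepsilon^{2(n-i)+1}+O(\varepsilon^{2n})$, and that type yields $O(\varepsilon)$. Whether one or both are reached, the total is at most $1/2+O(\varepsilon)<1$.

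\emph{Concave case.} Fix $1/2>b_1>\dots>b_n>1/3$, and let $\theta_i:=\varepsilon^{(3n+3)i}$. Firm $i$ has three types. Their margins are $\varepsilon^{3i},\varepsilon^{3i+1},\varepsilon^{3i+2}$, their weights are $(1-b_i)/2,(1-b_i)/2,b_i$, and their productivities are
\[
v_\tau=2-\theta_{i+1}-\theta_i\big(m_\tau-\varepsilon^{3i+2}\big).
\]
Call the third the firm's \emph{top} type. Within each firm, wages are an increasing affine function of productivity. Every type of firm $i$ satisfies $\theta_{i+1}\le2-v_\tau\le2\theta_im_\tau$. Thus, when the $3n$ types are listed in order, productivity rises and the margin falls by a factor $\varepsilon$ at each step.

Let $\sigma$ and $\sigma'$ be the least and the most productive types reached by $W$, and let them belong to firms $i<j$. Since $\delta$ is convex, any type $\tau$ strictly between them has
\[
\delta(v_\tau)\le m_{\sigma'}+m_\sigma\,\frac{2-v_\tau}{v_{\sigma'}-v_\sigma},\qquad\text{where } m_{\sigma'}\le\varepsilon m_\tau .
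\]
If $\sigma$ is not a top type, then $v_{\sigma'}-v_\sigma\ge\theta_im_\sigma/2$. For every $\tau$ from firm $i$'s top type onward, $2-v_\tau\le\theta_{i+1}$, so the second term of the bound is at most $2\varepsilon^{3n+3}\le2\varepsilon m_\tau$. If $\sigma$ is a top type, then $v_{\sigma'}-v_\sigma\ge\theta_{i+1}/2$ and $2-v_\tau\le2\theta_{i+1}m_\tau$, so that term is at most $4m_\sigma m_\tau\le4\varepsilon m_\tau$.

Up to $O(\varepsilon)$, then, $W$ earns only from $\sigma'$, whose weight is at most $b_j$, and from either firm $i$'s two lower types or its top type. The total is at most $1-b_i+b_j+O(\varepsilon)<1$. \qed

\subsection*{Proof of Proposition~\ref{p:logconcave}}

Put $z:=v-\bar v$. Firm 1 hires the workers with $z<0$ at $W_1=v+\beta z$, and firm 2 hires the rest at $W_2=v-\beta z$. By the choice of $\beta$, both schedules are non-decreasing and all wages are non-negative. Since $\mathbb Ez=0$, each firm earns $\beta\,\mathbb Ez^+$.

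For lawful $W$, the function $\delta:=(v-W)/\beta$ is concave and continuous on $\R^d$. We have $\Pi(W)=\beta\,\mathbb Eu$, where $u:=\delta^+1\{\delta\le|z|\}$ is upper semicontinuous and satisfies $0\le u\le|z|$. By Lemma~\ref{l:core}, we must show that $\mathbb E(u-z^+)\le0$.

We use the localization theorem of \citet{FG}; see also \citet[Theorem 3.1]{BM}. A probability measure $\nu$ is \emph{$\alpha$-concave}, for $\alpha<0$, if
\[
\nu\big((1-s)A+sB\big)\ge\big[(1-s)\nu(A)^\alpha+s\nu(B)^\alpha\big]^{1/\alpha}
\]
for all $s\in(0,1)$ and all compact $A,B$ of positive measure. Measures with log-concave densities have this property for every $\alpha<0$. Let $C\subset\R^d$ be compact and convex, let $z$ be continuous on $C$, and let $\mathcal P$ be the weakly closed convex hull of the $\alpha$-concave probability measures on $C$ with $\int z\,d\nu\ge0$. The theorem states that each extreme point of $\mathcal P$ is either a point mass or a measure on a segment with density $\chi^{(1-\alpha)/\alpha}$, where $\chi$ is a non-negative affine function.

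Take $C$ to be the support of $x$, and take $\alpha=-1/2$. By Bauer's maximum principle, the upper semicontinuous affine functional $\nu\mapsto\int(u-z^+)\,d\nu$ attains its maximum over the compact set $\mathcal P$ at an extreme point $\nu$. If $z\ge0$ on the support of $\nu$, the maximum is at most zero because $u\le|z|$.

Otherwise, since $\int z\,d\nu\ge0$, the support is a segment on which $z$ takes both signs. Parametrize it by $z$. The density is then proportional to $(1+\gamma z)^{-3}$ for some $\gamma$, and integrability forces $1+\gamma z>0$ on the closed segment. Substitute $y:=z/(1+\gamma z)$, so that $dy=(1+\gamma z)^{-2}dz$, and define
\[
\tilde\delta(y):=\frac{\delta(z)}{1+\gamma z}=(1-\gamma y)\,\delta\Big(\frac{y}{1-\gamma y}\Big).
\]
This is the perspective of a concave function along a line, so it is concave. Up to a common positive factor,
\[
z\,d\nu=y\,dy\qquad\text{and}\qquad u\,d\nu=\tilde\delta^+\,1\{\tilde\delta\le|y|\}\,dy .
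\]
The range of $y$ is an interval $[-Q,Q']$, and $\int z\,d\nu\ge0$ means that $Q'\ge Q$. By Lemma~\ref{l:V},
\[
\int_{-Q}^{Q'}\tilde\delta^+\,1\{\tilde\delta\le|y|\}\,dy\ \le\ \frac{Q^2}{2}+\int_Q^{Q'}y\,dy=\int_{-Q}^{Q'}y^+\,dy .
\]
The maximum is again at most zero. Since the distribution of $x$ belongs to $\mathcal P$, the proof is complete. \qed

\begin{thebibliography}{9}

\bibitem[Bobkov and Melbourne(2014)]{BM}
Sergey G. Bobkov and James Melbourne.
\newblock Hyperbolic Measures on Infinite Dimensional Spaces.
\newblock arXiv:1405.2961, 2014.

\bibitem[Cooper(1986)]{Cooper}
Thomas E. Cooper.
\newblock Most-Favored-Customer Pricing and Tacit Collusion.
\newblock \emph{The RAND Journal of Economics}, 17(3):377--388, 1986.

\bibitem[Cowgill and Pakzad-Hurson(2025)]{CP}
Bo Cowgill and Bobak Pakzad-Hurson.
\newblock Equal Pay for Equal Work (for Equal Pay).
\newblock Working paper, 2025.

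\bibitem[Donoghue(1974)]{Donoghue}
William F. Donoghue, Jr.
\newblock \emph{Monotone Matrix Functions and Analytic Continuation}.
\newblock Springer-Verlag, 1974.

\bibitem[Feldman et~al.(2016)]{FLN}
Michal Feldman, Brendan Lucier, and Noam Nisan.
\newblock Correlated and Coarse Equilibria of Single-Item Auctions.
\newblock In \emph{Web and Internet Economics (WINE)}, 2016. arXiv:1601.07702.

\bibitem[Fradelizi and Gu\'edon(2004)]{FG}
Matthieu Fradelizi and Olivier Gu\'edon.
\newblock The Extreme Points of Subsets of $s$-Concave Probabilities and a Geometric Localization Theorem.
\newblock \emph{Discrete and Computational Geometry}, 31(2):327--335, 2004.

\bibitem[Gentile~Passaro et~al.(2026)]{GKP}
Diego Gentile~Passaro, Fuhito Kojima, and Bobak Pakzad-Hurson.
\newblock Equal Pay for Similar Work.
\newblock \emph{American Economic Review}, 116(3):977--1013, 2026.

\bibitem[Kojima and Pakzad-Hurson(2025)]{KP}
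Fuhito Kojima and Bobak Pakzad-Hurson.
\newblock Bertrand Menu Competition.
\newblock arXiv:2504.16842, 2025.

\bibitem[Kojima et~al.(2020)]{KSY}
Fuhito Kojima, Ning Sun, and Ning Neil Yu.
\newblock Job Matching under Constraints.
\newblock \emph{American Economic Review}, 110(9):2935--2947, 2020.

\end{thebibliography}
\end{document}
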